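# Sharp Node-Growth Thresholds for Median-of-Means Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In median-of-means distributed principal component analysis (PCA), each of $K$ nodes reports the mean and principal subspace of $b$ observations, and a server takes their geometric median. You (2026) obtained a central limit theorem for this estimator under high-level assumptions, with a sufficient growth condition $K=o(b^2)$ and centering at the truth for $K=o(b)$. We determine how large $K$ can be. With enough moments, the Gaussian limit about the population median holds for $K=o(b^\rho)$, where $\rho$ is the rank of the influence covariance and generically equals the dimension of the parameter space. No density is needed, and the exponent is sharp in every dimension. We also expand the finite-block bias in integer powers of $1/b$. Extrapolating this expansion gives a one-round estimator that is centered and asymptotically normal for $K=O(b^{q/2-2})$ under $q$ moments. It tolerates $o(\sqrt K)$ adversarial nodes, and its covariance can be made arbitrarily close to that of pooled PCA. Beyond this range, no estimator with that tolerance is root-$n$ consistent for all laws with $q$ moments.

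## 1 Introduction

PCA summarizes a distribution on $\mathbb R^p$ by its mean and its leading $r$-dimensional eigenspace. When $n=Kb$ observations are spread over $K$ nodes, each node can compute this summary locally. Averaging the local eigenprojectors works well on clean data (Fan et al., 2019), and a geometric median protects against unreliable nodes (Minsker, 2015). In either case, aggregation reduces the variance of the node estimates but leaves their common bias. This limits the number of nodes.

You (2026) studies the geometric median of the node summaries on $\mathbb R^p\times\operatorname{Gr}(r,p)$, with a scale $\alpha$ weighting the two factors. The main results of that paper, Theorems 2 and 4 and Corollary 5, reduce the estimator to a spatial median in the tangent space and derive a Gaussian limit with a finite-block bias. They use $4+\delta$ moments and three further hypotheses:

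- all node estimates lie in one coordinate neighborhood;
- the finite-block spatial median is regular;
- for the centering statement, the bias has a first-order expansion.

The reduction is verified for $K=o(b^2)$. Without symmetry or cancellation, centering needs $K=o(b)$.

The last restriction also appears in the Euclidean literature. The central limit theorems for median-of-means in Minsker and Strawn (2017), and for its variance-reduced version with $o(\sqrt K)$ adversarial nodes in Tu et al. (2021), assume at least $K=o(b)$. The bias bound of Minsker and Strawn (2023) is dimension-free but has order $b^{-1/2}$. A growing truncation level reduces the bias at the cost of greater bad-node influence (Minsker, 2018). Multi-round PCA algorithms remove the restriction on $K$ when all nodes are reliable (Chen et al., 2020).

This paper makes four contributions. Write $d=p+r(p-r)$, and suppose the data have $q\ge4$ moments.

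1. We prove the growing-$K$ limit theorem without the three hypotheses above, uniformly in $\alpha$, and with $o(\sqrt K)$ adversarial nodes. Four moments cover $K=o(b^2)$. If the influence covariance is nonsingular and $q\ge d+2$, the range is $K=o(b^d)$. A bounded example shows that normality can fail at $K\asymp b^d$.
2. We prove the bias expansion, compute its leading coefficient, and extend it to higher orders. It holds for discrete data as well.
3. We construct a robust one-round estimator with a centered Gaussian limit for $K=O(b^{q/2-2})$, that is, for $K=O(n^{(q-4)/(q-2)})$. This passes the $\sqrt n$ barrier for every $q>6$.
4. We show that this range is optimal among all estimators, including those that receive the raw data.

Several ingredients are classical. Linear representations of spatial medians go back to Chaudhuri (1992). Edgeworth expansions for smooth functions of means, and their parity, are treated by Bhattacharya and Ghosh (1978) and Hall (1992). Götze and Hipp (1978) showed that smoothness of the test function can replace Cramér's condition. The median score is discontinuous, and our main technical step is to show that this singularity costs only $b^{-\rho/2}$. Extrapolation in the sample size is the generalized jackknife (Schucany et al., 1971). The use of overlapping blocks to gain efficiency follows Minsker (2023), here with a balanced incomplete design in the spirit of Blom (1976).

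Section 2 fixes the setting. Section 3 gives the linearization and the bias expansion, and Section 4 gives the limit theory. Section 5 treats centered inference and its optimal range. Section 6 concludes. All proofs are in the Appendix.

## 2 Median aggregation on $\mathbb R^p\times\operatorname{Gr}(r,p)$

### 2.1 Target and geometry

Fix $1\le r<p$. Let $X_1,\dots,X_n$ be independent copies of $X$, with mean $\mu_0$ and covariance $\Sigma=\sum_j\lambda_ju_ju_j^T$, where $\lambda_1\ge\dots\ge\lambda_p$. The target is $\theta_0=(\mu_0,\mathcal U_0)$, with $\mathcal U_0=\operatorname{span}(u_1,\dots,u_r)$. For $\alpha$ in a fixed compact interval $I\subset(0,2)$, put
$$
d_\alpha\{(\mu,\mathcal U),(\mu',\mathcal U')\}^2=\alpha\|\mu-\mu'\|^2+(2-\alpha)d_{\rm Gr}(\mathcal U,\mathcal U')^2,
$$
where $d_{\rm Gr}$ is the Euclidean norm of the principal angles.

We write $\exp$ and $\log$ for the Riemannian exponential and logarithm at $\theta_0$, with a measurable choice of $\log$ on the cut locus. They do not depend on $\alpha$. The tangent space is $\mathbb R^p\oplus\mathbb R^{(p-r)\times r}=\mathbb R^d$, with metric matrix $H_\alpha=\operatorname{diag}\{\alpha I_p,(2-\alpha)I_{r(p-r)}\}$.

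### 2.2 Node estimators and their median

The sample is split into nodes $B_1,\dots,B_K$ of size $b$. Let $\widehat\theta_k$ consist of the sample mean and leading sample eigenspace of node $k$, with ties broken measurably. The server receives $\widehat\theta_k'$, which equals $\widehat\theta_k$ unless the node is bad. For a fixed $\tau\ge0$, let
$$
\widetilde\theta_\alpha\in\operatorname*{arg\,min}_\theta\frac1K\sum_{k=1}^K\{b\,d_\alpha(\theta,\widehat\theta_k')^2+\tau^2\}^{1/2},
\qquad
\theta_{\alpha,b}\in\operatorname*{arg\,min}_\theta\mathbb E\{b\,d_\alpha(\theta,\widehat\theta_1)^2+\tau^2\}^{1/2}. \tag{1}
$$
The choice $\tau=0$ is the estimator of You (2026). Minimizers exist by coercivity, and our results hold for every choice of them.

### 2.3 Tangent notation and assumptions

Use the eigenbasis of $\Sigma$, with subscripts 1 and 2 for the leading and trailing blocks. For a $(p-r)\times r$ matrix $C$, let $\mathcal T(C)_{aj}=C_{aj}/(\lambda_j-\lambda_{r+a})$. For a vector $y$ and a symmetric matrix $E$, define
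$$
L(y,E)=\big(y,\mathcal T(E_{21})\big),\qquad
Q(y,E)=\big(0,\ \mathcal T\{E_{22}\mathcal T(E_{21})-\mathcal T(E_{21})E_{11}-y_2y_1^T\}\big).
$$
These are the linear and quadratic terms of the PCA map. Set
$$
Z=\big(X-\mu_0,\ (X-\mu_0)(X-\mu_0)^T-\Sigma\big),\quad \zeta=LZ,\quad \Gamma=\operatorname{Var}\zeta,\quad \rho=\operatorname{rank}\Gamma .
$$
Let $S_\infty\sim\mathcal N(0,\operatorname{Var}Z)$ and $W=LS_\infty\sim\mathcal N(0,\Gamma)$. Define
$$
\ell_\alpha(w)=(w^TH_\alpha w+\tau^2)^{1/2},\quad
\Lambda_\alpha=\mathbb E\nabla^2\ell_\alpha(W),\quad
\varphi_\alpha=\Lambda_\alpha^{-1}\nabla\ell_\alpha,\quad
V_\alpha=\operatorname{Var}\varphi_\alpha(W),
$$
with $\nabla\ell_\alpha(0)=0$. For $\tau=0$, $V_\alpha$ is the sandwich covariance of You (2026).

We call the problem *smooth* if $\tau>0$ or if the law of $X$ has a nonzero absolutely continuous component. Our assumptions are as follows.

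**(B1)** *Moments and eigengap.* $\mathbb E\|X\|^q<\infty$ for a real $q\ge4$, $\lambda_r>\lambda_{r+1}$, and $\lambda_2>0$.

**(B2)** *Bad nodes.* At most $m=o(\sqrt K)$ nodes are bad. Their identities and messages may depend on all the data.

**(B3)** *Growth.* $K,b\to\infty$ and $K=O(b^{q-2})$. If the problem is not smooth, also $K=o(b^\rho)$.

**(B4)** *Nondegeneracy, for the bias expansion.* Either $\tau>0$ or $\rho=d$.

The condition $\lambda_2>0$ says that the data do not lie on a line. Since $\Sigma$ is a block of $\Gamma$, it gives $\rho\ge2$. Then $\mathbb E\|W\|^{-1}<\infty$, and $\Lambda_\alpha$ is positive definite and smooth in $\alpha$. Since $L$ is onto, $\rho=d$ whenever no nonzero polynomial of degree at most two vanishes almost surely at $X$. In particular, (B4) holds in every smooth problem.

## 3 Local linearization and finite-block bias

### 3.1 Linearization about the intrinsic median

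We center at the population median on the manifold, so that curvature is absorbed into the center. Let $T_k=b^{-1/2}\sum_{i\in B_k}\zeta(X_i)$.

**Theorem 1 (Uniform linearization).** *Under (B1)–(B3),*
$$
\sup_{\alpha\in I}\Big\|\sqrt n\,(\log\widetilde\theta_\alpha-\log\theta_{\alpha,b})-\frac1{\sqrt K}\sum_{k=1}^K\{\varphi_\alpha(T_k)-\mathbb E\varphi_\alpha(T_k)\}\Big\|\xrightarrow{p}0 .
$$

The node distribution may have atoms, and a diverging number of honest nodes may report subspaces far from $\mathcal U_0$.

### 3.2 Expansion of the center

**Theorem 2 (Finite-block bias).** *Under (B1) and (B4), there are smooth functions $a_j:I\to\mathbb R^d$ such that, for every fixed $J\ge1$ and uniformly in $\alpha$,*
$$
\log\theta_{\alpha,b}=\sum_{j=1}^{J-1}\frac{a_j(\alpha)}{b^j}+O(b^{-J})+o(b^{-(q-2)/4})+O(b^{-(d+1)/2}). \tag{2}
$$
*The last term is absent in smooth problems. If $q\ge6$, then with $\bar\varphi_\alpha(x)=\mathbb E\varphi_\alpha(W+x)$,*
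$$
a_1(\alpha)=\mathbb E\big[D\varphi_\alpha(W)\,Q(S_\infty)\big]+\tfrac16\,\mathbb E\,D^3\bar\varphi_\alpha(0)[\zeta,\zeta,\zeta]. \tag{3}
$$

The first term of (3) comes from the nonlinearity of the eigenspace, and the second from skewness. The absence of half-integer powers from the sum in (2) is what we exploit in Section 5.

For $\tau=0$, let $\widehat s_\alpha$ be a spatial median of the points $\sqrt b\log\widehat\theta_k'$ in the $H_\alpha$-norm. Let $s_{\alpha,b}$ be a population spatial median of $\sqrt b\log\widehat\theta_1$ in the same norm.

**Corollary 3 (Reduction to the tangent median).** *Let $\tau=0$ and assume (B1)–(B3). Suppose either that $K=O(b^2)$, or that $q\ge6$, $\rho=d$ and $K=o(b^3)$. Then*
$$
\sqrt K\sup_\alpha\|\sqrt b\log\widetilde\theta_\alpha-\widehat s_\alpha\|\xrightarrow{p}0,
\qquad
\sqrt K\sup_\alpha\|\sqrt b\log\theta_{\alpha,b}-s_{\alpha,b}\|\to0 .
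$$
*If $q\ge6$ and $\rho=d$, then $s_{\alpha,b}=b^{-1/2}a_1(\alpha)+o(b^{-1/2})$ uniformly in $\alpha$.*

Thus our centering agrees with that of You (2026) throughout the range verified there. The last statement is Assumption (A4) of that paper.

## 4 Limit theory

### 4.1 Growing number of nodes

**Theorem 4 (Growing-$K$ central limit theorem).** *Assume (B1)–(B3), and let $\widehat\alpha\in I$ be any data-dependent scale with $\widehat\alpha\xrightarrow{p}\alpha_0$ for a constant $\alpha_0$. Then*
$$
\sqrt n\,(\log\widetilde\theta_{\widehat\alpha}-\log\theta_{\widehat\alpha,b})\rightsquigarrow\mathcal N(0,V_{\alpha_0}).
$$
*Assume (B4) as well. If $q\ge6$ and $K/b\to\gamma\in[0,\infty)$, then*
$$
\sqrt n\log\widetilde\theta_{\widehat\alpha}\rightsquigarrow\mathcal N(\sqrt\gamma\,a_1(\alpha_0),V_{\alpha_0}).
$$
*If $4<q<6$ and $K=O(b^{q/2-2})$, the same statistic converges to $\mathcal N(0,V_{\alpha_0})$.*

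No rate is required of $\widehat\alpha$. In a smooth problem with all moments finite, the first conclusion allows any polynomial growth of $K$ in $b$.

### 4.2 The dimension threshold

For discrete data, the restriction $K=o(b^\rho)$ cannot be weakened.

**Theorem 5 (Sharpness of the exponent).** *Let $\tau=0$, fix $\alpha$, and suppose there are no bad nodes. For every $1\le r<p$ there is a finitely supported law satisfying (B1), with $\rho=d$, such that*
$$
b\to\infty,\quad\liminf K/b^d>0\quad\Longrightarrow\quad\liminf\mathbb P(\widetilde\theta_\alpha=\theta_0)>0 .
$$
*In this regime, no deterministic centering gives $\sqrt n\log\widetilde\theta_\alpha$ a nondegenerate Gaussian limit. If $K/b^d\to\infty$, the probability tends to one.*

In the example, about $Kb^{-d/2}$ nodes report exactly the same point. They hold the median at that point once their number is comparable to the $\sqrt K$ fluctuation of the remaining scores.

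## 5 Centered inference and its optimal range

### 5.1 An extrapolated median

Fix an integer $J\ge1$ and a prime $t\ge J^2$. We may assume that $t^2$ divides $b$, by discarding fewer than $t^2$ observations per node. Each node splits its data into $t^2$ equal groups indexed by $\mathbb Z_t^2$. For $j=1,\dots,J$ and $a,c\in\mathbb Z_t$, it reports the PCA summary of the groups in the strip
$$
\{(x,y)\in\mathbb Z_t^2:\ y-ax-c\in\{1,\dots,j\}\}.
$$
Such a strip contains $b_j=jb/t$ observations. The node sends $Jt^2$ summaries in one round.

For each $j$, the server applies (1), with $b_j$ in place of $b$, to the $Kt^2$ summaries of width $j$. Write the result as a mean $\widetilde\mu^{(j)}$ and an orthogonal projector $\widetilde P^{(j)}$. With $c_j=\prod_{l\le J,\,l\ne j}j/(j-l)$, define
$$
\check\theta_\alpha=\Big(\sum_{j=1}^Jc_j\widetilde\mu^{(j)},\ \text{the leading $r$-dimensional eigenspace of }\sum_{j=1}^Jc_j\widetilde P^{(j)}\Big).
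$$

**Theorem 6 (Centered limit for many nodes).** *Assume (B1)–(B4), $K=O(b^{q/2-2})$ and $K=o(b^{2J-1})$. For $\widehat\alpha$ as in Theorem 4,*
$$
\sqrt n\log\check\theta_{\widehat\alpha}\rightsquigarrow\mathcal N(0,\check V_{\alpha_0}),
\qquad
\Gamma\preceq\check V_\alpha\preceq\Gamma+\frac3t\Big(\sum_j|c_j|\Big)^2(V_\alpha-\Gamma).
$$

The order $J$ can be chosen from $K$ and $b$ without knowing $q$. The matrix $\Gamma$ is the asymptotic covariance of PCA on the pooled clean sample. For large $t$, the estimator therefore also improves on $V_\alpha$. When $\tau>0$ and $K,b\to\infty$, assumptions (B3) and (B4) follow from the other hypotheses.

### 5.2 A matching lower bound

Let $\mathcal P_q$ be the set of laws satisfying (B1), with the metric $\int(1+\|x\|^q)\,d|P-P'|$. It is an open subset of a complete metric space, so its meagre subsets have dense complements. An *attack* is a possibly randomized modification of the data on at most $m$ nodes.

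**Theorem 7 (Optimality of the range).** *Let $q\ge4$ and $K,b\to\infty$, with $K/b^{q/2-2}$ unbounded. There is a sequence $m=o(\sqrt K)$ with the following property. For any estimators $\widehat{\mathcal U}_n$ based on all $n$ received observations, the set of $P\in\mathcal P_q$ for which*
$$
\sqrt n\,d_{\rm Gr}\{\widehat{\mathcal U}_n,\mathcal U_0(P)\}=O_p(1)\quad\text{under every sequence of attacks}
$$
*is meagre.*

Theorem 6 with $\tau>0$ and Theorem 7 give an exact characterization. For $q>4$ and $K,b\to\infty$, there is an estimator that is root-$n$ consistent for every law in $\mathcal P_q$ and every $o(\sqrt K)$ bad nodes **if and only if $K=O(b^{q/2-2})$**.

## 6 Conclusion

Two thresholds govern median-of-means PCA. Discreteness limits the Gaussian approximation for the ordinary median to $K=o(b^d)$ in the worst case, and any fixed smoothing removes this obstruction. Heavy tails and bad nodes together limit root-$n$ estimation to $K=O(b^{q/2-2})$, and extrapolation attains this limit.

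The results are asymptotic, with $p$, $r$ and the eigengap fixed. The weights $c_j$ grow quickly with $J$, so high orders may need large blocks. We do not claim that the condition $K=O(b^{q-2})$ in Theorem 1 is sharp, although it is weaker than the condition necessary for robust root-$n$ estimation.

## Appendix

## A Proofs

### A.1 Local coordinates and two lemmas

Constants may depend on the law of $X$ and on fixed parameters, but not on $K$, $b$ or $\alpha\in I$. Suprema are understood in outer probability, and $b$ is large.

Put $h=b^{-1/2}$, $s=q/2$ and $S=h\sum_{i\le b}Z_i$. Identify the linear span of the support of $Z$ with $\mathbb R^N$, on which $\operatorname{Var}Z$ is nonsingular. Set $\sigma=b^{-q}$ if $X$ has an absolutely continuous component, and $\sigma=h$ otherwise. Let $e_b=\sigma^\rho$ if $\tau=0$, and $e_b=0$ if $\tau>0$.

**The PCA map.** Let $f(y,E)$ be the logarithm of the pair formed by $\mu_0+y$ and the leading eigenspace of $\Sigma'=\Sigma+E-yy^T$. Near zero, this eigenspace is the graph of the small solution $Y$ of
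$$
\Sigma'_{21}+\Sigma'_{22}Y=Y(\Sigma'_{11}+\Sigma'_{12}Y),
$$
and its logarithm is $Y+O(\|Y\|^3)$. By the eigengap and the implicit function theorem, $f$ is smooth near zero. Solving to second order gives $f(x)=Lx+Q(x)+O(\|x\|^3)$. Define
$$
w_h(z)=f(hz)/h=\int_0^1Df(thz)z\,dt .
$$
Then $\sqrt b\log\widehat\theta_1=w_h(S)$ when $hS$ is small.

Write $z=(z',z'')\in(\ker L)^\perp\oplus\ker L$, so that $z'$ has dimension $\rho$. Let $c_0$ be the least nonzero singular value of $L$ on $\mathbb R^N$. Choose a small $\delta_0$ such that $\|Df-L\|\le c_0/2$ on the ball of radius $\delta_0$. For $\|hz\|,\|h\tilde z\|\le\delta_0$,
$$
\|w_h(z)-w_h(\tilde z)\|\ge\tfrac{c_0}2\big(\|z'-\tilde z'\|-\|z''-\tilde z''\|\big). \tag{4}
$$
Fix a smooth $\eta:\mathbb R^N\to[0,1]$ that equals one near zero and is supported in $\|x\|\le\delta_0/2$. Put $\eta_h(z)=\eta(hz)$.

An average of $b$ centered i.i.d. variables with a finite $s$th moment exceeds a fixed level with probability $o(b^{1-s})$ (Baum and Katz, 1965, Theorem 4). Hence
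$$
\pi_b:=\mathbb E\{1-\eta_h(S)\}=o(b^{1-s}),\qquad\text{and (B3) implies }\sqrt K(\pi_b+e_b)\to0. \tag{5}
$$

**The loss.** Near the origin, $d_\alpha(\exp x,\exp y)^2$ is smooth and vanishes with its gradient on $x=y$. Taylor's integral formula writes it as $(x-y)^TG_\alpha(x,y)(x-y)$, with $G_\alpha$ smooth and $G_\alpha(0,0)=H_\alpha$. The map $\exp x\mapsto\exp(-x)$ is an isometry, induced by the reflections in $\mu_0$ and $\mathcal U_0$. Therefore $G_\alpha$ is even.

Using an even cutoff, extend $G_\alpha$ to a uniformly positive definite function that equals $H_\alpha$ outside a compact set. Decrease $\delta_0$ so that $f$ takes values where the representation is exact. In the coordinates $\theta=\exp(hv)$, the loss and its score are
$$
\ell_{\alpha,h}(v,w)=\{(v-w)^TG_\alpha(hv,hw)(v-w)+\tau^2\}^{1/2},\qquad\psi_{\alpha,h}=\nabla_v\ell_{\alpha,h},
$$
with $\psi_{\alpha,h}(w,w)=0$.

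Let $\Delta=\|v-w\|+\tau$. Wherever a derivative of $G_\alpha$ is nonzero at $(hv,hw)$, we have $h\le C/\Delta$. Thus $\ell_{\alpha,h}^2\asymp\Delta^2$, and the $k$th derivatives of $\ell_{\alpha,h}^2$ and $\partial_\alpha\ell_{\alpha,h}^2$ in $(v,w)$ are $O(\Delta^{2-k})$. It follows that
$$
\|D^k_{v,w}\psi_{\alpha,h}\|\le C_k(\|v-w\|+\tau)^{-k}\quad(k\ge0),\qquad\|\partial_\alpha\psi_{\alpha,h}\|\le C. \tag{6}
$$
Where the representation is exact, the first variation formula for distance gives
$$
\psi_{\alpha,h}(0,w)=-\nabla\ell_\alpha(w). \tag{7}
$$

**A bounded component.** Write the law of $Z$ as $\nu=\lambda\nu_1+(1-\lambda)\nu_2$, where $\nu_1$ is $\nu$ conditioned on a ball. Take the ball so large that $\lambda\ge1/2$ and $\nu_1$ has nonsingular covariance. Among $j$ draws, at least $j/4$ come from $\nu_1$, except with probability $e^{-cj}$. Its characteristic function satisfies $|\widehat\nu_1(u)|\le e^{-c\|u\|^2}$ near zero.

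If $X$ has an absolutely continuous component, take the ball large enough to retain part of it. Then
$$
\sup_{\|u\|\ge\delta}|\widehat\nu_1(u)|<1\quad\text{for every }\delta>0. \tag{8}
$$
Indeed, no nonzero linear functional of the polynomial map $Z(x)$ is constant. So $(x_1,\dots,x_N)\mapsto\sum_iZ(x_i)$ has surjective differential somewhere, and hence almost everywhere. Thus $\nu_1^{*N}$ has an absolutely continuous component, and the Riemann–Lebesgue lemma gives (8).

**Lemma 8 (Small balls).** *For all $v\in\mathbb R^d$ and $t\ge\sigma$,*
$$
\mathbb P\{\|hS\|\le\delta_0,\ \|w_h(S)-v\|\le t\}\le Ct^\rho .
$$

*Proof.* We may assume $t\le1$. Condition on the mixture labels and on the draws from $\nu_2$. Outside an event of probability $e^{-cb}=O(\sigma^\rho)$, we have $S=z_0+S_1+S_2$. Here $z_0$ is fixed, and $S_1,S_2$ are independent, each being $h$ times a sum of between $b/10$ and $b$ centered draws from $\nu_1$.

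Esseen's (1966) inequality states that, for any random vector $Y$ in $\mathbb R^N$,
$$
\sup_x\mathbb P(\|Y-x\|\le t)\le C_{N,\delta}\,t^N\int_{\|u\|\le\delta/t}|\mathbb Ee^{iu^TY}|\,du .
$$
Take $Y=S_i$ and $\delta$ small. On $\|hu\|\le\delta$, the integrand is at most $e^{-c\|u\|^2}$. The remaining region is empty if $\sigma=h$, and otherwise contributes $O(\sigma^{-N}e^{-cb})$ by (8). So $S_i$ gives mass at most $Ct^N$ to any cube of side $t$.

If $S$ lies in a cube $\mathcal C$, then one of the $S_i$ has norm at least $\operatorname{dist}(z_0,\mathcal C)/2$. Apply Hoeffding's inequality to that summand and the preceding bound to the other. For cubes of side $t$, this gives conditionally
$$
\mathbb P(S\in\mathcal C)\le Ct^N\exp\{-c\operatorname{dist}(z_0,\mathcal C)^2\}.
$$
Tile $\mathbb R^N$ by such cubes, aligned with $(z',z'')$. By (4), the set in the lemma meets at most $C$ cubes above each cube of the $z''$-grid. Summing the Gaussian factor over that grid gives $Ct^Nt^{-(N-\rho)}$, uniformly in $z_0$. ∎

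Let $\kappa$ be a real even Schwartz function on $\mathbb R^N$ whose Fourier transform equals one near zero and is supported in a sufficiently small ball. Then $\int\kappa=1$, and all its moments of positive order vanish. Write $\kappa_a=a^{-N}\kappa(\cdot/a)$.

**Lemma 9 (A smooth family of approximating densities).** *There is a real smooth function $p_h(z)$ on $[-1,1]\times\mathbb R^N$, all of whose derivatives decay faster than any power of $\|z\|$ uniformly in $h$, with the following properties.*

1. *$p_0$ is the density of $S_\infty$, and $p_{-h}(-z)=p_h(z)$.*
2. *For $h=b^{-1/2}$, $\|\operatorname{Law}(S)*\kappa_\sigma-p_h\|_1=o(h^{s-2})$.*
3. *If $s\ge3$, then $\partial_h\widehat p_h(u)|_{h=0}=\frac16\mathbb E(iu^TZ)^3\,\widehat p_0(u)$.*

*Proof.* Let $l=\lfloor s\rfloor$. By Tchakaloff's theorem (Bayer and Teichmann, 2006), there is a finitely supported probability law $\nu_*$ with the same moments as $\nu$ through order $l$. Near zero, $\log\widehat\nu_*(u)=u^T\Omega(u)u$, with $\Omega$ smooth and $\Omega(0)=-\frac12\operatorname{Var}Z$. Define
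$$
\widehat p_h(u)=\widehat\kappa(hu)\exp\{u^T\Omega(hu)u\}.
$$
Because $\widehat\kappa$ has small support, every derivative in $(h,u)$ is $O(e^{-c\|u\|^2})$ uniformly in $h$. Fourier inversion gives the stated regularity and properties 1 and 3.

The function $p_{j^{-1/2}}$ is the density $\nu_*^{*j}*\kappa$ rescaled by $j^{-1/2}$. Therefore
$$
\|D^k(\nu_*^{*j}*\kappa)\|_1\le C_kj^{-k/2}. \tag{9}
$$
The same argument applies to $\nu_1$ after centering. Conditioning on the mixture labels then gives (9) for $\nu$ as well.

Now telescope:
$$
(\nu^{*b}-\nu_*^{*b})*\kappa=\sum_{j=0}^{b-1}(\nu-\nu_*)*F_j,\qquad F_j=\nu^{*j}*\nu_*^{*(b-1-j)}*\kappa .
$$
One of the two convolution powers has order at least $(b-1)/2$, so $\|D^kF_j\|_1\le C_kh^k$. Expand $F_j(\cdot-z)$ in $z$ through degree $l$. The polynomial integrates to zero against $\nu-\nu_*$. The remainder has $L^1$ norm at most $C\min(\|hz\|^l,\|hz\|^{l+1})$. Since $l\le s<l+1$, dominated convergence shows that its integral against $\nu+\nu_*$ is $o(h^s)$. Summing the $b=h^{-2}$ terms proves property 2 when $\sigma=h$.

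When $\sigma=b^{-q}$, consider $\nu_1^{*j}*(\kappa_{\sigma/h}-\kappa)$ for $b/4\le j\le b$. Its Fourier transform is supported in $c\le\|u\|\le Ch/\sigma$. By (8), the transform and its derivatives through order $N+1$ are bounded by a power of $b$ times $e^{-cb}$. Fourier inversion shows that the function has exponentially small $L^1$ norm. By the mixture decomposition, so does $\nu^{*b}*(\kappa_{\sigma/h}-\kappa)$. This proves property 2 in the remaining case. ∎

### A.2 Proof of Theorem 1

Write $\tilde v_\alpha=\sqrt b\log\widetilde\theta_\alpha$ and $v_{\alpha,b}=\sqrt b\log\theta_{\alpha,b}$. Let $P$ be the law of $S$, and let $P_K$ be the empirical law of its $K$ uncorrupted node copies.

*Step 1: localization.* By the central limit theorem, there is $R_1$ such that $\sup_\alpha\sqrt b\,d_\alpha(\widehat\theta_1,\theta_0)\le R_1$ with probability at least $0.9$. With probability tending to one, at least three quarters of the received points satisfy this bound.

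Move from $\theta_0$ to a point with $\sqrt b\,d_\alpha(\theta,\theta_0)=D$. Each of those losses increases by at least $D-2R_1-\tau$, and every other loss decreases by at most $D$. The objective therefore increases by at least $D/2-2R_1-\tau$. The same argument applies to the population objective. So all $v_{\alpha,b}$, and with probability tending to one all $\tilde v_\alpha$, lie in the interior of a fixed ball $\|v\|\le R$. We restrict $v$ to this ball.

*Step 2: approximate score equations.* Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Set
$$
\beta_v(z)=\mathbf 1\{\tau=0\}\,\eta_h(z)\,\omega\{(v-w_h(z))/\sigma\},
$$
$$
g_{\alpha,v}=(\eta_h-\beta_v)\,\psi_{\alpha,h}(v,w_h),\qquad M_\alpha(v)=Pg_{\alpha,v}.
$$
Lemma 8 gives $\sup_vP\beta_v\le Ce_b$.

Split off from each uncorrupted loss the part with weight $\eta_h-\beta_{\tilde v_\alpha}$, holding the weights fixed. The average of these parts is differentiable at $\tilde v_\alpha$, with gradient $P_Kg_{\alpha,\tilde v_\alpha}$. By the triangle inequality, every loss is $C$-Lipschitz in $v$, wherever the reported point lies. At a minimum, the gradient of the differentiable part cannot exceed the Lipschitz constant of the rest. Hence
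$$
\|P_Kg_{\alpha,\tilde v_\alpha}\|\le C\{P_K(1-\eta_h)+P_K\beta_{\tilde v_\alpha}+m/K\},
\qquad
\|M_\alpha(v_{\alpha,b})\|\le C(\pi_b+e_b), \tag{10}
$$
where the second bound is the same argument for the population objective.

*Step 3: the population score.* Let $\Delta_v=\max(\|v-w_h\|,\sigma)$. By (6) and Lemma 8, using $\rho\ge2$,
$$
\|D_{\alpha,v}\,g_{\alpha,v}\|+\|D_v\beta_v\|\le C\eta_h(1+\Delta_v^{-1}),\qquad\sup_vP(\eta_h\Delta_v^{-3/2})\le C. \tag{11}
$$
We have $S\rightsquigarrow S_\infty$ and $w_h\to L$ locally uniformly, and $W$ has no atoms. The extended continuous mapping theorem, applied along convergent sequences of $(\alpha,v)$, gives
$$
M_\alpha(v)\to\mathbb E\nabla\ell_\alpha(v-W)\quad\text{uniformly}.
$$
The limit is continuous in $(\alpha,v)$. It is the gradient of an even function, which is strictly convex because $W$ is not supported on a line. So it vanishes only at $v=0$, and (10) yields $\sup_\alpha\|v_{\alpha,b}\|\to0$.

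The same reasoning applies to $D_vg_{\alpha,v}$, which is uniformly integrable by (11). Thus, for every $\delta_b\to0$,
$$
\sup_{\alpha,\ \|v\|\le\delta_b}\|DM_\alpha(v)-\Lambda_\alpha\|\to0. \tag{12}
$$
These population statements use only (B1).

*Step 4: the empirical process.* If $(\alpha,v)$ moves by at most $t\le1$, then $g_{\alpha,v}$ and $\beta_v$ change by at most $C\eta_h\min(1,t+t/\Delta_v)$. This follows from (11) when $\Delta_v\ge2t$, and from boundedness otherwise. The square of this bound has expectation at most $Ct$.

Each coordinate of these classes therefore has $L^2(P)$ bracketing numbers at most $C\epsilon^{-2(d+1)}$, uniformly in $b$. The same holds for $g_{\alpha,v}+\nabla\ell_\alpha\circ L$.

For a uniformly bounded class with $Pu^2<\delta^2$ and bracketing integral $\mathcal J(\delta)$, Lemma 19.36 of van der Vaart (1998) gives
$$
\mathbb E\sup_u\sqrt K|(P_K-P)u|\le C\mathcal J(\delta)\{1+\mathcal J(\delta)/(\delta^2\sqrt K)\}.
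$$
Here $\mathcal J(\delta)\to0$ as $\delta\to0$, uniformly in $b$. So the left side is bounded, and it tends to zero whenever $\sup_uPu^2\to0$.

The latter condition holds for $\beta_v$. By the continuous mapping argument of Step 3, it also holds for $g_{\alpha,v}+\nabla\ell_\alpha\circ L$ on $\|v\|\le\delta_b\to0$. Together with (5), this gives
$$
\sup_{\alpha,v}\|(P_K-P)g_{\alpha,v}\|=O_p(K^{-1/2}),\qquad\sup_vP_K\beta_v=o_p(K^{-1/2}),
$$
$$
\sup_{\alpha,\ \|v\|\le\delta_b}\|(P_K-P)(g_{\alpha,v}+\nabla\ell_\alpha\circ L)\|=o_p(K^{-1/2}). \tag{13}
$$

*Step 5: conclusion.* All estimates below are uniform in $\alpha$. By (5), (10) and Step 4, $P_Kg_{\alpha,\tilde v_\alpha}=o_p(K^{-1/2})$. Hence $M_\alpha(\tilde v_\alpha)=O_p(K^{-1/2})$, and Step 3 shows that $\tilde v_\alpha=o_p(1)$. Since $M_\alpha(v_{\alpha,b})=o(K^{-1/2})$, (12) gives $\tilde v_\alpha-v_{\alpha,b}=O_p(K^{-1/2})$. Using (12) again and then (13),
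$$
\Lambda_\alpha(\tilde v_\alpha-v_{\alpha,b})=M_\alpha(\tilde v_\alpha)+o_p(K^{-1/2})=(P_K-P)(\nabla\ell_\alpha\circ L)+o_p(K^{-1/2}).
$$
Multiplying by $\sqrt K\Lambda_\alpha^{-1}$ proves the theorem. ∎

### A.3 Proof of Theorem 2

For real $h$ near zero, define
$$
\Psi(\alpha,h,v)=\int\eta_h(z)\,\psi_{\alpha,h}\{v,w_h(z)\}\,p_h(z)\,dz .
$$

*Step 1: $\Psi$ approximates the population score.* Let $h=b^{-1/2}$ and $g=\eta_h\psi_{\alpha,h}(v,w_h)$, so that $Pg=M_\alpha(v)+O(e_b)$. Put $\Delta(z)=\min\{1,\tau+\|v-w_h(z)\|\}$ when $\|hz\|\le\delta_0$, and $\Delta(z)=1$ elsewhere.

On $\|hz\|\le\delta_0$, each positive-order derivative of $w_h$ is uniformly bounded. Also, $g$ vanishes outside $\|hz\|\le\delta_0/2$. So (6) gives $\|D^kg(z+y)\|\le C_k\Delta(z)^{-k}$ for $\|y\|\le c\Delta(z)$.

The Taylor polynomial of $g$ at $z$ of degree $k-1$ therefore has error at most $C(\|y\|/\Delta(z))^k$ at $z+y$. This bound extends to all $y$, because $g$ is bounded and the coefficients of degree $i$ are $O(\Delta(z)^{-i})$. The vanishing moments of $\kappa$ now give
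$$
\|g*\kappa_\sigma(z)-g(z)\|\le C_k\min\{1,(\sigma/\Delta(z))^k\}.
$$
Take $k>\max(d,s)$. If $\tau>0$, the bound is $O(h^k)$. If $\tau=0$, Lemma 8 bounds its expectation by $C\sum_{j\ge0}2^{-jk}(2^{j+1}\sigma)^\rho=O(e_b)$. Combining this with Lemma 9, uniformly in $\alpha$ and $\|v\|\le R$,
$$
M_\alpha(v)=\Psi(\alpha,h,v)+O(e_b)+o(h^{s-2}). \tag{14}
$$

*Step 2: $\Psi$ is smooth.* If $\tau>0$, differentiate under the integral. Derivatives of the first two factors grow at most polynomially in $z$, while those of $p_h$ decay rapidly.

If $\tau=0$, then $\rho=d$. By (4), $\Phi(x)=(f(x),x'')$ is a bi-Lipschitz diffeomorphism of $\{\|x\|<\delta_0\}$ onto an open set. Let $A=(\eta\circ\Phi^{-1})|\det D\Phi^{-1}|$, extended by zero. Choose a smooth compactly supported map that agrees with $\Phi^{-1}$ near the support of $A$. It vanishes at zero, so it has the form $y\mapsto\Theta(y)y$, where $\Theta$ is a smooth matrix function with bounded derivatives.

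Substituting $y=\Phi(hz)/h=(v+e,z'')$ gives
$$
\Psi(\alpha,h,v)=\iint\psi_{\alpha,h}(v,v+e)\,A(hy)\,p_h\{\Theta(hy)y\}\,de\,dz'' .
$$
At $h=0$ the substitution is the linear one, $y=D\Phi(0)z$.

On the support of $A(h\,\cdot)$ we have $\|\Theta(hy)y\|\ge c\|y\|$. Thus the product of the last two factors decays rapidly, with all its derivatives. For fixed $e\ne0$, the first factor has coordinates
$$
\frac{-(G_\alpha e)_i+\frac h2e^T(\partial_{x_i}G_\alpha)e}{(e^TG_\alpha e)^{1/2}},
$$
with $G_\alpha$ evaluated at $(hv,hv+he)$. Every derivative of this expression in $(\alpha,h,v)$ is bounded by a polynomial in $\|e\|$, including near $e=0$. So we may again differentiate under the integral to all orders.

*Step 3: parity.* We have $w_{-h}(-z)=-w_h(z)$ and $\psi_{\alpha,-h}(-v,-w)=-\psi_{\alpha,h}(v,w)$. With Lemma 9, this gives
$$
\Psi(\alpha,-h,-v)=-\Psi(\alpha,h,v).
$$
Also, $\Psi(\alpha,0,0)=0$ and $D_v\Psi(\alpha,0,0)=\Lambda_\alpha$. By the implicit function theorem and compactness of $I$, for small $h$ there is a unique zero $v^*(\alpha,h)$ in a fixed small ball. It is smooth, and $\|\Psi(\alpha,h,v)\|\ge c\|v-v^*(\alpha,h)\|$ on that ball. By uniqueness, $v^*$ is odd in $h$.

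Since $v_{\alpha,b}\to0$ uniformly, (5), (10) and (14) imply
$$
v_{\alpha,b}=v^*(\alpha,h)+O(e_b)+o(h^{s-2}).
$$
Expand $v^*=\sum_{j<J}a_j(\alpha)h^{2j-1}+O(h^{2J-1})$ and multiply by $h$. In smooth problems $e_b=o(h^{s-2})$, and otherwise $e_b=h^d$. This proves (2).

*Step 4: the leading coefficient.* By (7),
$$
a_1=-\Lambda_\alpha^{-1}\partial_h\Psi(\alpha,0,0)=\partial_h\Big|_{h=0}\int\eta_h\,\varphi_\alpha(w_h)\,p_h .
$$
We have $\|\varphi_\alpha(w)-\varphi_\alpha(w')\|\le C\|w-w'\|/\|w'\|$. On the support of $\eta_h$, the difference quotient of $\varphi_\alpha(w_h(z))$ at $h=0$ is therefore at most $C\|z\|^2/\|Lz\|$. As $\rho\ge2$, this is integrable against rapidly decaying functions, and dominated convergence applies.

Differentiating $w_h=L+hQ+O(h^2)$ gives the first term of (3). Differentiating $p_h$ gives the second, by property 3 of Lemma 9. The cutoff contributes nothing, since $\eta=1$ near zero. ∎

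### A.4 Proof of Corollary 3

The proof of Theorem 1 applies to the tangent median, with $G_\alpha$ replaced by $H_\alpha$. Mark the corresponding objects by $\flat$. Then $\sqrt K(\widehat s_\alpha-s_{\alpha,b})$ has the same linear term as $\sqrt K(\tilde v_\alpha-v_{\alpha,b})$, and it remains to compare the centers.

Since $G_\alpha$ is even, $G_\alpha-H_\alpha$ vanishes to second order at the origin. Differentiating
$$
\ell_{\alpha,h}-\ell^\flat=(v-w)^T(G_\alpha-H_\alpha)(v-w)/(\ell_{\alpha,h}+\ell^\flat)
$$
gives
$$
\|D_v^k(\psi-\psi^\flat)\|\le Ch^2(\|v\|+\|w\|)^2\|v-w\|^{-k},\qquad k=0,1 .
$$
If $\|w\|\le2\|v\|$, use the bound for $k=0$. Otherwise, integrate the bound for $k=1$ from $0$ to $v$, noting that $\psi=\psi^\flat$ at $v=0$ by (7). In both cases,
$$
\|\psi-\psi^\flat\|\le Ch^2\|v\|(\|v\|+\|w\|).
$$
Hence $\|M_\alpha(v)-M^\flat_\alpha(v)\|\le Ch^2\|v\|$ for $\|v\|\le R$. Applying (10) to both medians and (12) to $M^\flat_\alpha$,
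$$
\|v_{\alpha,b}-s_{\alpha,b}\|\le C(h^2\|v_{\alpha,b}\|+\pi_b+e_b).
$$
We always have $v_{\alpha,b}=o(1)$. If $q\ge6$ and $\rho=d$, Theorem 2 gives $v_{\alpha,b}=ha_1(\alpha)+o(h)$. All three claims now follow from (5). ∎

### A.5 Proof of Theorem 4

Let $\mathbb G_K(\alpha)$ be the normalized sum in Theorem 1. The function $\varphi_\alpha$ is bounded and continuous away from zero, and $T_1\rightsquigarrow W$. The Lindeberg–Feller theorem gives $\mathbb G_K(\alpha_0)\rightsquigarrow\mathcal N(0,V_{\alpha_0})$.

Since $\partial_\alpha\varphi_\alpha$ is uniformly bounded, $\mathbb E\|\partial_\alpha\mathbb G_K(\alpha)\|\le C$. Integrating in $\alpha$,
$$
\mathbb E\sup_{|\alpha-\alpha_0|\le\delta}\|\mathbb G_K(\alpha)-\mathbb G_K(\alpha_0)\|\le C\delta .
$$
So $\mathbb G_K(\widehat\alpha)=\mathbb G_K(\alpha_0)+o_p(1)$, which proves the first claim. The others follow from (2), with $J=2$ and $J=1$ respectively. ∎

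### A.6 Proof of Theorem 5

Let $X$ have independent coordinates $X^{(i)}$, uniform on $\{-2,0,2\}$ for $i\le r$ and on $\{-1,0,1\}$ for $i>r$. The eigengap equals $2$. The coordinates of $\zeta$ are the $X^{(i)}$ and the products $X^{(j)}X^{(r+a)}/2$. They are integer-valued, centered and uncorrelated, with positive variances. Thus $\rho=d$.

Since $\mathbb P(\zeta=0)>0$, the random walk with step $\zeta$ is strongly aperiodic on the rank-$d$ lattice it generates. By the local limit theorem (Spitzer, 1976, P7.9), its probability of being at zero after $b$ steps is asymptotic to $cb^{-d/2}$, with $c>0$.

By Hessian comparison, there is a geodesic ball about $\theta_0$ on which the distance from each of its points is geodesically convex. Call a node *near* if its copy of $hS$ has norm at most $\delta_1$. Choose $\delta_1\le\delta_0$ so small that near nodes report points in this ball. By Hoeffding's inequality, a node fails to be near with probability $O(e^{-cb})$.

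A near node with $T_k=0$ has zero mean and block-diagonal sample covariance, so it reports exactly $\theta_0$. Let $N_0$ count the near nodes reporting $\theta_0$, and let $N_1$ count the nodes that are not near. By Chebyshev's and Markov's inequalities, with probability tending to one,
$$
N_0-N_1\ge c'Kb^{-d/2}.
$$

For near nodes with $\widehat\theta_k\ne\theta_0$, let $U_k$ be the unit vector in the direction of $H_\alpha^{1/2}\log\widehat\theta_k$. Put $U_k=0$ for all other nodes. Changing the sign of one coordinate of the data preserves its law and preserves nearness. Each coordinate of $U_k$ is reversed by one such change, so $\mathbb EU_k=0$. Thus $K^{-1/2}\sum_kU_k$ has a centered Gaussian limit.

For $\theta$ in the ball, use convexity for the near nodes and the triangle inequality for the others:
$$
\sum_k\{d_\alpha(\theta,\widehat\theta_k)-d_\alpha(\theta_0,\widehat\theta_k)\}\ge d_\alpha(\theta,\theta_0)\Big(N_0-N_1-\Big\|\sum_kU_k\Big\|\Big).
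$$
Step 1 of Section A.2 uses no growth restriction, and it places all minimizers in the ball with probability tending to one. Therefore
$$
\mathbb P(\widetilde\theta_\alpha=\theta_0)\ge\mathbb P\Big(\Big\|K^{-1/2}\sum_kU_k\Big\|<c'\sqrt{K/b^d}\Big)-o(1).
$$
This proves both probability statements. A sequence of laws with atoms of mass bounded away from zero cannot converge to a law without atoms. ∎

### A.7 Proof of Theorem 6

*Linearization.* For fixed $j$, the empirical law of the strip summaries is an average of $t^2$ empirical laws, each based on $K$ i.i.d. summaries. The localization and empirical-process bounds of Section A.2 survive this finite averaging, whatever the dependence between strips. Theorem 1 therefore holds at each level, with the score averaged over strips.

Let $\iota(\mu,\mathcal U)=(\mu,P_{\mathcal U})$, where $P_{\mathcal U}$ is the orthogonal projector. Since $\iota\circ\exp$ is smooth, $\iota(\theta_{\alpha,b})-\iota(\theta_0)$ has an expansion of the form (2). The $c_j$ are the Lagrange weights for evaluation at zero from the points $1/j$. Hence $\sum_jc_j=1$ and $\sum_jc_jb_j^{-i}=0$ for $1\le i<J$. The growth assumptions make each remainder in (2) $o(n^{-1/2})$, so
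$$
\sum_jc_j\,\iota(\theta_{\alpha,b_j})=\iota(\theta_0)+o(n^{-1/2}).
$$

Taking the leading eigenspace is a smooth left inverse of $\iota$ near $\iota(\theta_0)$. The delta method gives, uniformly in $\alpha$,
$$
\sqrt n\log\check\theta_\alpha=\frac1{\sqrt K}\sum_k(\xi_k-\mathbb E\xi_k)+o_p(1),
$$
where
$$
\xi_k=\sum_{j=1}^Jc_j\sqrt{\frac tj}\;\frac1{t^2}\sum_{A}\varphi_\alpha\Big(\frac1{\sqrt{jt}}\sum_{x\in A}T_{k,x}\Big).
$$
Here $A$ runs over the strips of width $j$, and $T_{k,x}$ is the normalized sum of $\zeta$ over group $x$ of node $k$. As in Section A.5, the limit is Gaussian and $\widehat\alpha$ may replace $\alpha_0$. The covariance $\check V_\alpha$ is that of $\xi_1$ when the $T_{1,x}$ are replaced by independent $W_x\sim\mathcal N(0,\Gamma)$.

*Covariance.* Write $\varphi_\alpha(w)=w+\chi(w)$. The function $\chi$ is odd. Since $\mathbb ED\varphi_\alpha(W)=I_d$, Gaussian integration by parts shows that $\chi(W)$ is uncorrelated with $W$. For $\tau=0$ this is justified because $\varphi_\alpha$ is bounded and its derivative, of order $\|w\|^{-1}$, is locally integrable.

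Thus $\operatorname{Var}\chi(W)=V_\alpha-\Gamma$, and the Hermite expansion of $\chi$ starts at degree three. If $W,W'$ are jointly Gaussian copies with cross-covariance $\gamma\Gamma$, where $0\le\gamma\le1$, Mehler's formula gives
$$
0\le\operatorname{Cov}\{u^T\chi(W),u^T\chi(W')\}\le\gamma^3\,u^T(V_\alpha-\Gamma)u .
$$

Each group lies in $jt$ strips of width $j$. So the linear part of $\xi_1$ equals $t^{-1}\sum_xW_x$. It has covariance $\Gamma$ and is uncorrelated with the terms involving $\chi$.

Since $t$ is prime, two strips of width $j$ with different slopes share $j^2$ groups, which gives $\gamma=j/t$. A given strip meets at most $2j-1$ strips of the same slope and width. The $\chi$-part of level $j$, before multiplication by $c_j$, therefore has covariance at most
$$
\frac tj\Big(\frac{2j-1}{t^2}+\frac{j^3}{t^3}\Big)(V_\alpha-\Gamma)\preceq\frac3t(V_\alpha-\Gamma).
$$
Minkowski's inequality over $j$ completes the proof. ∎

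### A.8 Proof of Theorem 7

We use the standard two-point construction in which an adversary hides a small distant mass (see, for example, Minsker, 2018). A category argument then gives failure at fixed distributions.

Pass to a subsequence along which $D=K/b^{s-2}\to\infty$, and take $m=0$ off it. Along the subsequence, put
$$
\gamma=D^{-1/(4s)},\qquad m=\lceil\gamma\sqrt K\rceil,\qquad\epsilon=\frac m{10n}.
$$
Since $D\le K$, we have $\gamma\sqrt K\to\infty$. Hence $m\asymp\gamma\sqrt K=o(\sqrt K)$.

For a positive integer $M$, let $\mathcal F_M$ be the set of $P\in\mathcal P_q$ such that, for every $n\ge M$ in the subsequence and every attack,
$$
\mathbb P_P\big[\sqrt n\,d_{\rm Gr}\{\widehat{\mathcal U}_n,\mathcal U_0(P)\}>M\big]\le\tfrac14 .
$$
For fixed $n$ and a fixed attack, this probability is lower semicontinuous in $P$. Indeed, $P^{\otimes n}$ varies continuously in total variation, and $\mathcal U_0(P)$ is continuous. So $\mathcal F_M$ is closed.

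If $P$ lies in no $\mathcal F_M$, choosing violating attacks along increasing sample sizes produces a sequence of errors that is not tight. It therefore suffices to show that each $\mathcal F_M$ has empty interior.

Fix $P\in\mathcal F_M$. Let $x=\mu_0+R(u_r+u_{r+1})$, where $R>0$ is chosen so that $R^2\in[\sqrt b/\gamma^2,\,2\sqrt b/\gamma^2]$ and $x$ is not an atom of $P$. Put $P_n=(1-\epsilon)P+\epsilon\delta_x$. Its distance from $P$ is at most
$$
C\epsilon R^{2s}\le C\gamma^{1-2s}D^{-1/2}=C\gamma\to0 .
$$
Its covariance is $(1-\epsilon)\{\Sigma+\epsilon R^2(u_r+u_{r+1})(u_r+u_{r+1})^T\}$, and $\epsilon R^2\to0$. The first-order expansion of the eigenspace gives
$$
\sqrt n\,d_{\rm Gr}\{\mathcal U_0(P_n),\mathcal U_0(P)\}\ge c\sqrt n\,\epsilon R^2\ge c'/\gamma\to\infty. \tag{15}
$$

Under $P_n$, Markov's inequality shows that at most $m$ observations equal $x$, with probability at least $0.9$. On this event, let the attack replace each of them by an independent draw from $P$. This changes at most $m$ nodes, and the received sample is within $0.1$ of $P^{\otimes n}$ in total variation.

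Suppose that $P_n\in\mathcal F_M$ with $n\ge M$. Under $P^{\otimes n}$, the estimator is then within $M/\sqrt n$ of $\mathcal U_0(P)$ with probability at least $0.75$. It is also within $M/\sqrt n$ of $\mathcal U_0(P_n)$ with probability at least $0.65$. These events intersect, which contradicts (15) for large $n$. Thus $P$ is a limit of laws outside $\mathcal F_M$, and $\mathcal F_M$ has empty interior. ∎
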